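# On Similarity Prediction with Few Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pasteris, Vitale, Gentile and Herbster (2018) showed that a clustering of $n$ items can be learned online from pairwise similarity labels with $O(n)$ mistakes. Their algorithms keep up to $n$ clusters, however few the target has. We ask how far this number can be reduced. The target has at most $k\ge3$ clusters, with $k$ fixed, and the learner predicts through a clustering with at most $K\ge k$ clusters, which the adversary sees before choosing the next pair. We prove that: i. for every $K\le 2k-2$ the optimal mistake bound is $\Theta(n^2)$, the order achieved by memorizing the labels, and ii. for every fixed $K$ it is superlinear in $n$. The first result rests on graphs of chromatic number at least $2k-1$ in which every non-$k$-colorable subgraph has quadratically many edges. We show that the value $2k-1$ is best possible for such graphs. Finally, a computationally inefficient learner with $k^2+k$ clusters makes $O(n^{9/5})$ mistakes.

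## 1. Introduction

In online similarity prediction, a learner is shown pairs of items one at a time, and guesses whether the two items lie in the same group of a hidden clustering. Often the object of interest is the clustering behind these guesses. For instance, a system that sorts documents into folders displays its folders, a user points out two documents that were wrongly put together or apart, and the system reorganizes. If three folders suffice, the user may tolerate four or ten, but hardly one per document.

Pasteris et al. (2018) analyze two algorithms for a hidden clustering of $n$ items with cluster sizes $d_1\le\dots\le d_k$. A folklore algorithm, which starts from singletons and merges them, makes at most $n-k$ mistakes. Their algorithm Oppa makes at most $5(n-d_k)$, and they prove a lower bound of $n-k-d_k$. They stress the difference between learners that deliver a clustering and learners that deliver only a similarity function. Oppa is of the second kind. The folklore algorithm is of the first kind, but it may hold $n$ clusters when $k=3$.

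In this paper, we show that these guarantees cannot be retained by a learner that holds few clusters, even if it knows $k$ and has unlimited time and memory. We consider learners that commit to a clustering with at most $K$ clusters before each pair is chosen. For $k\ge3$ and $k\le K\le 2k-2$, we construct a graph on which every such learner can be forced to make $\lfloor n/(3k^3)\rfloor^2-1$ mistakes. Thus learning three clusters with four takes $\Theta(n^2)$ mistakes, whereas learning two clusters with two takes at most $n-1$. We then show that the construction is optimal in the following sense: the certificate size, which is the combinatorial quantity behind the lower bound, stops being quadratic exactly at $K=2k-1$. For larger fixed $K$, a different adversary still forces superlinearly many mistakes, although the exponent of $n$ tends to one as $K$ grows. We do not determine the smallest $K$ at which the mistake bound itself becomes subquadratic. Our results place it between $2k-1$ and $k^2+k$.

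**Related work.** Mistake-bounded learning (Littlestone, 1988) with restricted hypotheses is equivalent to learning from equivalence queries. Our first adversary follows the standard scheme for that model, which appears in the approximate fingerprints of Angluin (1990) and the strong consistency dimension of Balcázar et al. (2002). Hanneke et al. (2021) bound the number of mistakes in terms of this dimension and the Littlestone dimension. These general results leave open how large the former is for clusterings.

We know of no earlier lower bound stated for our problem, but two follow from classical graphs. The dense critical graphs of Dirac (1952) and Toft (1970) give a quadratic bound for $K=k$. Joining several odd cycles, in the manner of Dirac, gives one for $K$ up to about $3k/2$ when $k$ is large. Our construction keeps their idea of sparse gadgets tied together by dense joins. The gadget resembles the layered graphs of Bogdanov (2013), whose joins are another natural route towards $2k$ for large $k$. Its analysis is inspired by Brakensiek and Guruswami (2016), who showed that a $(2k-2)$-coloring of a power of the $k$-clique singles out a coordinate. Lemmas 6 and 7 are low-dimensional statements of that type, for which we give direct proofs. The main new step is a join of three gadgets (Lemma 8), which reaches the optimal value for every $k\ge3$. The matching upper bound uses the regularity lemma in the spirit of Rödl and Duke (1985).

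Assadi et al. (2025) study the gap between $k$ and $K$ colors in graph streams. Their lower bounds concern memory, and do not apply to our learners. Our algorithm borrows the idea of superposing several $k$-colorings from their algorithm for random-order streams. Our second adversary relies on the structure of sparse sets in graph powers (Dinur et al., 2008; Friedgut and Regev, 2018), and on a local recoloring similar to precoloring extension (Albertson and West, 2006).

## 2. Preliminaries and Notation

Let $[n]=\{1,\dots,n\}$ and $V=[n]$. A *$K$-clustering* is a partition of $V$ into at most $K$ clusters. We represent it by a map $h:V\to[K]$, whose values we also call colors. A pair of distinct items is *similar* under $h$ if both have the same color, and *dissimilar* otherwise. Hence a graph is $K$-colorable if and only if some $K$-clustering makes all of its edges dissimilar. We write $d_k$ for the size of the largest cluster of the target. In asymptotic statements $n$ grows, and hidden constants may depend on the parameters declared fixed.

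### 2.1. Learning settings

In round $t$, a *$K$-bounded learner* announces a $K$-clustering $h_t$. The adversary then picks a pair and reveals its label. The learner makes a mistake if $h_t$ labels the pair differently. The whole sequence of labels must be consistent with some $k$-clustering, where $k\le K$. We denote by $M(n,k,K)$ the smallest worst-case number of mistakes of a $K$-bounded learner.

The model covers all deterministic learners that predict through $K$-clusterings, as well as randomized ones that display their clustering. It excludes hidden randomization. A learner that secretly draws a uniformly random consistent map $V\to[k]$ in each round makes at most $n\ln k$ mistakes in expectation, by the usual halving argument.

Three upper bounds are immediate.

1. A learner that stays consistent with the past never errs twice on a pair, so $M(n,k,K)\le\binom n2$.
2. The folklore algorithm gives $M(n,k,n)\le n-1$.
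3. If $k=K=2$, a path of labeled pairs determines the label of its two ends. Each mistake of a consistent learner therefore joins two components of the graph of labeled pairs, so $M(n,2,2)\le n-1$.

We also consider an offline quantity. The *certificate size* $\mathrm{CS}(n,k,K)$ is the least $s$ such that every set of labeled pairs that fits no $K$-clustering has a subset of size at most $s$ that fits no $k$-clustering. This is the strong consistency dimension of our problem. It is well known that

$$M(n,k,K)\ \ge\ \mathrm{CS}(n,k,K)-1. \tag{1}$$

Indeed, the adversary fixes an extremal set and, for $\mathrm{CS}-1$ rounds, presents a member of the set that $h_t$ gets wrong.

## 3. A Quadratic Lower Bound

Fix $k\ge3$ and $\ell\ge1$. For $j\in[\ell]$ and $a,b,c\in[k]$, let $f_j^{abc}:[\ell]\to[k]$ be the step function

$$f_j^{abc}(i)=\begin{cases}a& i<j,\\ b& i=j,\\ c& i>j.\end{cases}$$

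The graph $G_{k,\ell}$ has a vertex $(\alpha,f)$ for each $\alpha\in\{1,2,3\}$ and each such function $f$. Its edges are of two kinds.

- $(\alpha,f)$ and $(\alpha,f')$ are adjacent if $f(i)\ne f'(i)$ for all $i$.
- For $\alpha\ne\beta$, $(\alpha,f)$ and $(\beta,f')$ are adjacent if $f(i)=f'(i')$ for at most one pair $(i,i')\in[\ell]^2$.

Each triple $(i_1,i_2,i_3)\in[\ell]^3$ defines a candidate target, which gives $(\alpha,f)$ the color $f(i_\alpha)$. Declaring an edge dissimilar eliminates at most a $1/\ell^2$ fraction of the candidates. Yet, with $2k-2$ clusters the learner cannot avoid being wrong on some edge. Proofs of all theorems are deferred to the appendix.

**Theorem 1** *For all $k\ge3$ and $\ell\ge1$, the graph $G_{k,\ell}$ has at most $3k^3\ell$ vertices and chromatic number at least $2k-1$, and each of its subgraphs with fewer than $\ell^2$ edges is $k$-colorable.*

Given $n_0\le n$, place $G_{k,\ell}$ on at most $n_0$ items, with $\ell=\lfloor n_0/(3k^3)\rfloor$, and label all its edges dissimilar. Run the adversary behind (1), and add all the remaining items to a single cluster of the target. This yields the following.

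**Corollary 2** *Let $k\ge3$, $k\le K\le 2k-2$, and $n_0\le n$. Every $K$-bounded learner can be forced to make*

$$\Big\lfloor \frac{n_0}{3k^3}\Big\rfloor^2-1$$

*mistakes on a sequence consistent with a $k$-clustering having $n-d_k\le n_0$. In particular, $M(n,k,K)=\Theta(n^2)$ for fixed $k$.*

On the same sequences, the folklore algorithm makes fewer than $n$ mistakes and Oppa makes at most $5n_0$. Thus, for fixed $k$, the restriction to $2k-2$ clusters at least squares the order of both guarantees. The corollary remains superlinear for growing $k=o(n^{1/6})$, and it holds even when the learner is given the graph in advance.

## 4. From Mistakes to Certificates

One may ask whether a better graph would extend Corollary 2 to larger $K$. The next result shows that no graph does, and that adding similar labels to the adversary's set does not help either.

**Theorem 3** *For fixed $K\ge k\ge3$,*

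$$\mathrm{CS}(n,k,K)=\begin{cases}\Theta(n^2)&\text{if } K\le 2k-2,\\ o(n^2)&\text{if } K\ge 2k-1.\end{cases}$$

*In particular, every $n$-vertex graph of chromatic number at least $2k$ has a non-$k$-colorable subgraph with $o(n^2)$ edges.*

As an example, take $k=3$. Toft's graphs need four colors, and it takes quadratically many of their edges to witness this. Theorem 1 gives graphs that need five colors, in which it takes quadratically many edges to witness even that four are needed. By Theorem 3, this cannot happen in graphs that need six.

## 5. More Clusters: A Lower Bound and an Algorithm

Although the construction of Section 3 stops at $2k-2$, no constant number of clusters restores a linear mistake bound.

**Theorem 4** *There is an absolute constant $c>0$ such that, for all fixed $K\ge k\ge3$,*

$$M(n,k,K)=\Omega\big(n(\log n)^c\big).$$

*If moreover $k\ge 2\cdot3^r$ for an integer $r\ge1$, then $M(n,k,K)=\Omega\big(n(\log n)^r\big)$.*

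Here the items are the points of $\mathbb Z_5^q$, and each coordinate suggests a 3-clustering. The learner can compel the adversary to contradict any of these clusterings. The adversary spreads the contradictions so thinly that one of the clusterings can still be repaired at the end.

In the other direction, Algorithm 1 spends its extra clusters on separating every pair on which a mistake would reveal little. It is not time efficient.

---

**Algorithm 1** Superposition of consistent clusterings.

**Input:** Item set $V$; integers $k\ge2$ and $s\ge1$.

**Initialization:** $\mathcal U\leftarrow[k]^V$; $\varepsilon\leftarrow n^{-4/(2s+1)}$.

**For** $t=1,2,\dots$:

1. Let $p(v,w)$ be the fraction of $u\in\mathcal U$ with $u(v)=u(w)$. Call a pair *light* if $p(v,w)<\varepsilon$. Call the classes of the equivalence relation $p(v,w)=1$ *blocks*.
2. Find $u_1,\dots,u_s\in\mathcal U$ such that at most $n^2\varepsilon^s/2$ light pairs are similar under all of them. Pick one item from each such pair, and let $B$ be the union of the blocks of the picked items.
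3. Find $u_0\in\mathcal U$ under which all light pairs inside $B$ are dissimilar.
4. Announce the clustering that partitions $B$ by $u_0$, and $V\setminus B$ by $(u_1,\dots,u_s)$.
5. Observe a labeled pair, and delete from $\mathcal U$ the maps that disagree with it.

---

**Theorem 5** *Let $k\ge2$, $s\ge1$, and $K\ge k^s+k$. Then Algorithm 1 is a well-defined $K$-bounded learner, and it makes at most $n+n^{1+4/(2s+1)}\ln k$ mistakes.*

Let $k$ be fixed. Taking $s=2$ gives $O(n^{9/5})$ mistakes with $k^2+k$ clusters. Taking $s$ proportional to $\log n$ gives $O(n)$ mistakes with $n^\gamma$ clusters, for any fixed $\gamma>0$. Hence, for $k\ge3$, the linear bound of Pasteris et al. (2018) survives a polynomial cap on the number of clusters, but no constant cap.

## 6. Conclusions and Open Problems

We have shown that linear mistake bounds for similarity prediction depend on the freedom to hold many more clusters than the target has. For fixed $k\ge3$ and learners that announce their clustering:

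1. With at most $2k-2$ clusters the optimal mistake bound is quadratic, and this is exactly the range in which certificates are quadratic.
2. With any fixed number of clusters the optimal mistake bound is superlinear.

Two questions remain open: i. whether $M(n,k,2k-1)=o(n^2)$, which does not follow from Theorem 3, since an adversary need not commit to one set of pairs, and ii. whether, for every fixed $K$, the bound of Theorem 4 can be raised to $n^{1+\gamma}$ for some $\gamma=\gamma(K)>0$.

## References

- R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.
- M. Albertson and D. West. Extending precolorings to circular colorings. *J. Combinatorial Theory B*, 2006.
- D. Angluin. Negative results for equivalence queries. *Machine Learning*, 1990.
- S. Assadi, J. Sundaresan, and H. Yazdanyar. Coloring graphs with few colors in the streaming model. arXiv:2510.18177, 2025.
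- J. Balcázar, J. Castro, D. Guijarro, and H. U. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, 2002.
- I. Bogdanov. Examples of topologically highly chromatic graphs with locally small chromatic number. arXiv preprint, 2013.
- J. Brakensiek and V. Guruswami. New hardness results for graph and hypergraph colorings. *CCC*, 2016.
- I. Dinur, E. Friedgut, and O. Regev. Independent sets in graph powers are almost contained in juntas. *GAFA*, 2008.
- G. A. Dirac. A property of 4-chromatic graphs and some remarks on critical graphs. *J. London Math. Soc.*, 1952.
- E. Friedgut and O. Regev. Kneser graphs are like Swiss cheese. *Discrete Analysis*, 2018.
- S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.
- N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
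- S. Pasteris, F. Vitale, C. Gentile, and M. Herbster. On similarity prediction and pairwise clustering. *ALT*, 2018.
- V. Rödl and R. Duke. On graphs with small subgraphs of large chromatic number. *Graphs and Combinatorics*, 1985.
- E. Szemerédi. Regular partitions of graphs. *Colloques Internationaux CNRS* 260, 1978.
- B. Toft. On the maximal number of edges of critical $k$-chromatic graphs. *Studia Sci. Math. Hungar.*, 1970.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Throughout this subsection, $k\ge3$ and the palette is $[2k-2]$. Two points of $[k]^2$, or of $[k]^3$, are *adjacent* if they differ in every coordinate. A coloring is *proper* if adjacent points get different colors.

A *grid* is a proper coloring of $[k]^2$. The cell $(a,b)$ lies in row $a$ and column $b$. A *row color* of a grid is a color that occurs at least twice in some row. The grid has *row type* if every row has a repeated color. *Column colors* and *column type* are defined in the same way.

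**Lemma 6** *In any grid, a row color occurs in only one row, a column color occurs in only one column, and every other color occurs at most once. Every grid has exactly one of the two types.*

**Proof** Suppose a color occurs twice in a row. Any cell outside that row is adjacent to one of the two occurrences, so it has another color. Columns are symmetric. Two cells of the same color share a row or a column, which proves the first sentence.

A grid of both types would thus use $k$ row colors and $k$ further column colors, which is too many. A grid of neither type has a row and a column without repetitions. Apart from their common cell, each cell of this row is adjacent to each cell of this column. Their $2k-1$ cells would have distinct colors, which is again too many. ∎

Given a proper coloring $h$ of $[k]^3$ and $p\in\{1,2,3\}$, let $h^p(a,b)$ be the color of the point having $b$ in coordinate $p$ and $a$ in the other two. Each $h^p$ is a grid.

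**Lemma 7** *The grids $h^1,h^2,h^3$ do not all have row type.*

**Proof** Suppose they do. Let $L_{p,a}$ be the set of points whose two coordinates other than $p$ equal $a$. Choose a color $\gamma_{p,a}$ that occurs at least twice on $L_{p,a}$. Then:

$(*)$ Every point of color $\gamma_{p,a}$ has the symbol $a$ in a coordinate other than $p$.

Otherwise, the point would be adjacent to one of the two occurrences.

Put $\Gamma_a=\{\gamma_{1,a},\gamma_{2,a},\gamma_{3,a}\}$. For $a'\ne a$, only one point of $L_{p',a'}$ contains the symbol $a$. By $(*)$, no color of $\Gamma_a$ occurs twice there. Hence the sets $\Gamma_a$ are pairwise disjoint.

Let $S=\{a:|\Gamma_a|=1\}$, and let $z$ be the number of palette colors lying in no $\Gamma_a$. Counting the palette gives

$$z+\sum_{a\notin S}\big(|\Gamma_a|-2\big)=|S|-2, \tag{2}$$

so that $|S|\ge2$. If $a\in S$, then $(*)$ applies to the single color of $\Gamma_a$ for all three values of $p$. Every point of that color therefore contains $a$ at least twice. Consequently, a point with three distinct symbols can have a color in $\Gamma_a$ only if it contains $a$ and $a\notin S$.

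*Case $|S|\ge3$.* Identify $S$ with the integers modulo $|S|$. The $|S|$ points $(a,a+1,a+2)$ are pairwise adjacent, and none has a color in any $\Gamma_{a'}$. Thus $z\ge|S|$, contradicting (2).

*Case $|S|=2$.* By (2), $z=0$ and $|\Gamma_a|=2$ for all $a\notin S$. Write $S=\{b,c\}$ and pick $a\notin S$, which exists because $k\ge3$. The three cyclic shifts of $(a,b,c)$ are pairwise adjacent, and can only use the two colors of $\Gamma_a$. This is a contradiction. ∎

**Lemma 8** *There are no three grids $g_1,g_2,g_3$ of column type such that, for all $\alpha\ne\beta$,*

$$g_\alpha(a,b)\ne g_\beta(a',b')\quad\text{whenever } a\ne a',\ a\ne b',\ b\ne a'. \tag{3}$$

**Proof** Suppose there are. Call a row of $g_\alpha$ *pure* if all its cells carry column colors of $g_\alpha$, and let $P_\alpha$ be the set of pure rows. The grid has at least $k$ column colors. Each of the at most $k-2$ other colors meets at most one row, so $|P_\alpha|\ge2$. By Lemma 6, a pure row has $k$ distinct colors.

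Write $\Phi_\alpha(a,a')=\{g_\alpha(a,b):b\ne a'\}$. Let $\alpha\ne\beta$, $a\in P_\alpha$, $a'\in P_\beta$, and $a\ne a'$. The sets $\Phi_\alpha(a,a')$ and $\Phi_\beta(a',a)$ have $k-1$ elements each, and are disjoint by (3). Hence

$$\Phi_\alpha(a,a')\text{ and }\Phi_\beta(a',a)\text{ are complementary in the palette.} \tag{4}$$

We claim that, for $\alpha\ne\beta$ and $a\in P_\alpha$, the set $P_\beta\setminus\{a\}$ has at most one element. Suppose it contains distinct rows $a_1,a_2$. Let $Z$ be the set of $k-2$ colors missing from row $a$ of $g_\alpha$. By (4),

$$\Phi_\beta(a_i,a)=Z\cup\{g_\alpha(a,a_i)\},\qquad i=1,2.$$

The colors of $Z$ thus occur in both pure rows $a_1,a_2$ of $g_\beta$. Being column colors of $g_\beta$, they occupy the same $k-2$ columns in the two rows, none of which is column $a$. Let $b$ be the one remaining column other than $a$. Then $g_\beta(a_i,b)=g_\alpha(a,a_i)$ for $i=1,2$.

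Fix $i$. This color is a column color of $g_\beta$, so it also occurs in a cell $(e,b)$ with $e\ne a_i$. Apply (3) to the cell $(a,a_i)$ of $g_\alpha$ and the cell $(e,b)$ of $g_\beta$. The colors agree, while $a\ne b$ and $a_i\ne e$. Therefore $e=a$. We obtain

$$g_\alpha(a,a_1)=g_\beta(a,b)=g_\alpha(a,a_2),$$

which is impossible in a pure row. This proves the claim.

Since $|P_\beta|\ge2$, the claim gives $P_\alpha\subseteq P_\beta$ and $|P_\beta|=2$. Hence $P_1=P_2=P_3=\{a,a'\}$ for two rows $a\ne a'$. Put $U_\alpha=\Phi_\alpha(a,a')$ and $W_\alpha=\Phi_\alpha(a',a)$. Three applications of (4) give

$$W_1=\overline{U_2}=W_3=\overline{U_1}.$$

So every color of the palette occurs in a pure row of $g_1$, and is a column color of $g_1$. Then all $k\ge3$ rows of $g_1$ are pure, contradicting $|P_1|=2$. ∎

**Proof (Theorem 1)** There are at most $k^3\ell$ step functions, which gives the vertex count.

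Draw $i_1,i_2,i_3$ independently and uniformly from $[\ell]$, and color $(\alpha,f)$ by $f(i_\alpha)$. An edge of the first kind is never monochromatic. An edge of the second kind is monochromatic with probability at most $1/\ell^2$. By the union bound, any set of fewer than $\ell^2$ edges is properly $k$-colored with positive probability.

Now suppose $h$ properly colors $G_{k,\ell}$ with the palette $[2k-2]$. Fix $\alpha$. For each $j\in[\ell]$, the map $h_j(a,b,c)=h(\alpha,f_j^{abc})$ is a proper coloring of $[k]^3$. We use two identities between step functions.

- The functions $f_1^{baa}$ and $f_\ell^{aab}$ are constant and equal to $a$. So the rows of $h_1^1$ and of $h_\ell^3$ are monochromatic, and both grids have row type.
- For $j<\ell$ we have $f_j^{aab}=f_{j+1}^{abb}$. So $h_{j+1}^1$ is the transpose of $h_j^3$.

Let $j_\alpha$ be the least $j$ such that $h_j^3$ has row type. Then $h_{j_\alpha}^1$ has row type too, since either $j_\alpha=1$, or this grid is the transpose of a grid of column type. By Lemmas 6 and 7, the grid

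$$g_\alpha(a,b):=h_{j_\alpha}^2(a,b)=h\big(\alpha,f_{j_\alpha}^{aba}\big)$$

has column type.

Finally, let $\alpha\ne\beta$, $a\ne a'$, $a\ne b'$, and $b\ne a'$. The equality $f_{j_\alpha}^{aba}(i)=f_{j_\beta}^{a'b'a'}(i')$ can only hold at $(i,i')=(j_\alpha,j_\beta)$, so the two corresponding vertices are adjacent. Thus $g_1,g_2,g_3$ satisfy (3), contradicting Lemma 8. ∎

### A.2. Proof of Theorem 3

**Proof** The bound $O(n^2)$ is trivial. For $K\le 2k-2$, labeling the edges of $G_{k,\ell}$ dissimilar gives $\mathrm{CS}(n,k,K)\ge\lfloor n/(3k^3)\rfloor^2$.

For the remaining case, fix $\varepsilon\in(0,1/4)$ and let $n$ be large. Let $G$ be an $n$-vertex graph in which every subgraph with at most $(k+7)\varepsilon n^2$ edges is $k$-colorable. We show that $G$ is $(2k-1)$-colorable.

By the regularity lemma (Szemerédi, 1978), there is $T=T(\varepsilon)$ such that the vertices split into parts $V_1,\dots,V_p$, with $1/\varepsilon\le p\le T$ and sizes differing by at most one, where all but at most $\varepsilon p^2$ pairs of parts are *regular*. This means that any subsets $X\subseteq V_i$ and $Y\subseteq V_j$ with $|X|\ge\varepsilon|V_i|$ and $|Y|\ge\varepsilon|V_j|$ have edge density within $\varepsilon$ of that of $(V_i,V_j)$. We call such subsets *large*, and call a regular pair *good* if its density is at least $2\varepsilon$.

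Each part has between $n/(2p)$ and $2n/p$ vertices. So at most $\varepsilon n^2$ edges lie inside parts, at most $4\varepsilon n^2$ lie in irregular pairs, and at most $\varepsilon n^2$ lie in pairs of density below $2\varepsilon$. Let $F$ contain all of these edges, and each edge of a good pair independently with probability $\varepsilon$.

Large subsets $X,Y$ of a good pair span at least $\varepsilon^3n^2/(4T^2)$ edges of $G$. The probability that $F$ misses all of them is at most $\exp(-\varepsilon^4n^2/(4T^2))$, and there are at most $4^n$ choices of $(X,Y)$. Moreover, by Markov's inequality, at most $\varepsilon n^2$ edges are sampled with probability at least $1/2$. We can therefore fix $F$ so that it has at most $7\varepsilon n^2$ edges, and contains an edge between every such $X$ and $Y$.

Let $\varphi$ be a proper $k$-coloring of $F$. Let $R$ be the set of vertices whose color is taken by less than an $\varepsilon$ fraction of their part, so that $|R|\le k\varepsilon n$. A monochromatic edge of $G$ lies in a good pair. It must meet $R$, for otherwise its color would define large subsets $X,Y$ with no edge of $F$ between them.

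Put $A=R\cup\varphi^{-1}(k)$. Every edge of $G$ inside $A$ meets $R$. So $A$ spans at most $k\varepsilon n^2$ edges, and can be properly colored with $k$ new colors. Outside $A$, the coloring $\varphi$ is proper and uses at most $k-1$ colors. Hence $G$ is $(2k-1)$-colorable. As $\varepsilon$ is arbitrary, this proves the last sentence of the theorem.

Now let $K\ge 2k-1$, and consider a set of labeled pairs that fits no $K$-clustering. Take a spanning forest of its similar pairs. If some dissimilar pair lies within a tree, this pair and the forest form a certificate of size at most $n$. Otherwise, contract each tree to a vertex. The dissimilar pairs then form a graph of chromatic number at least $2k$, which we pad to $n$ vertices with isolated ones. This graph has a non-$k$-colorable subgraph with $o(n^2)$ edges. The forest, together with one dissimilar pair for each of these edges, is a certificate of size $o(n^2)$. ∎

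### A.3. Proof of Theorem 4

A *subcube* $Q$ of $\mathbb Z_5^q$ is obtained by fixing the coordinates in a set $J$. A *random step* in $Q$ is a pair $(x,y)$, where $x$ is uniform in $Q$, and $y$ is obtained by adding an independent uniform sign $\pm1$ to each coordinate outside $J$. Thus $y$ is also uniform in $Q$, and $x,y$ agree exactly on $J$.

We use two published results about a random step in the whole of $\mathbb Z_5^q$. They also apply within a subcube, which is a copy of a smaller power. The first is Corollary 3.2 of Friedgut and Regev (2018), specialized to the simple random walk on the 5-cycle.

**Fact 9** *For every $\varepsilon>0$ there are $\delta>0$ and $j_0$, independent of $q$, with the following property. If $A\subseteq\mathbb Z_5^q$ satisfies $\Pr(x,y\in A)<\delta$, then there are $I\subseteq[q]$ with $|I|\le j_0$ and $T\subseteq\mathbb Z_5^I$ such that $\Pr(x_I,y_I\in T)=0$ and $\Pr(x\in A,\ x_I\notin T)\le\varepsilon$.*

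**Fact 10** *There is an absolute constant $\theta\in(0,1)$ such that $\Pr(x,y\in A)\le\Pr(x\in A)^{1+\theta}$ for all $q$ and all $A\subseteq\mathbb Z_5^q$.*

Fact 10 is a form of hypercontractivity (Ahlswede and Gács, 1976). The walk on the 5-cycle is irreducible, aperiodic and reversible. Its tensor powers therefore contract $L^p$ into $L^2$ for some $p\in(1,2)$ independent of $q$. By Cauchy–Schwarz, $\Pr(x,y\in A)\le\Pr(x\in A)^{1/2+1/p}$.

**Lemma 11** *For every $K\ge2$ there are $j$ and $\delta>0$ such that the following holds for all $q>j$ and $h:\mathbb Z_5^q\to[K]$. In some subcube with at most $j$ fixed coordinates, a random step satisfies $\Pr(h(x)=h(y))\ge\delta$.*

**Proof** Take $\delta$ and $j_0$ from Fact 9 with $\varepsilon=1/(4K)$. Let $A$ be a largest color class, and start from the whole space. Suppose $A$ has density $\alpha\ge1/K$ in the current subcube. If $\Pr(x,y\in A)\ge\delta$ there, we are done.

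Otherwise, Fact 9 provides $I$ and $T$. The events $x_I\in T$ and $y_I\in T$ are disjoint and equally likely, so $T$ has density at most $1/2$. Fixing the coordinates in $I$ to a suitable point of $T$ therefore raises the density of $A$ to at least $2(\alpha-\varepsilon)\ge3\alpha/2$. This can happen at most $\log_{3/2}K$ times, so $j=j_0\lceil\log_{3/2}K\rceil$ suffices. ∎

**Proof (Theorem 4)** Let $j,\delta$ be as in Lemma 11, and let $n$ be large. Put $q=\lfloor\log_5n\rfloor$ and $N=5^q>n/5$, and identify $N$ of the items with $\mathbb Z_5^q$.

In round $t$, the adversary applies Lemma 11 to $h_t$, and obtains a subcube $Q$ with fixed set $J$. It selects a possible outcome $(x,y)$ of the random step such that $h_t(x)=h_t(y)$, and declares the pair dissimilar. Every round is then a mistake. Let $H$ be the multigraph of pairs presented so far. It suffices to select the pairs so that the final $H$ is $k$-colorable.

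The adversary can avoid any event of probability less than $\delta$. Note also that a set of at most $\eta N$ items has density at most $5^j\eta$ in $Q$.

*First bound.* Set

$$\Delta=\lfloor q^{\theta/15}\rfloor,\qquad L=5j\Delta^5,\qquad \eta=L/q,\qquad m=\Big\lfloor\frac{\delta N\Delta}{16\cdot5^j}\Big\rfloor .$$

An *$i$-edge* is an edge of $H$ whose endpoints agree in coordinate $i$. Let $S_i$ be the set of items within distance 4, in $H$, of an endpoint of an $i$-edge. Call $i$ *live* if $|S_i|\le\eta N$. The sets $S_i$ only grow, so a live coordinate was live at all earlier times. For $m$ rounds, the adversary maintains the following invariant.

> All degrees in $H$ are at most $\Delta$. For every live $i$, endpoints of distinct $i$-edges are at distance at least 5.

Under the degree bound, a ball of radius 4 contains at most $5\Delta^4$ items. Each item meets at most $\Delta$ edges, and each edge is an $i$-edge for at most $j$ values of $i$. Hence

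$$\text{every item lies in at most } L \text{ of the sets } S_i. \tag{5}$$

The adversary avoids three events.

(a) *One of $x,y$ has degree $\Delta$.* At most $2m/\Delta$ items have this degree, so the probability is at most $\delta/4$.

(b) *One of $x,y$ lies in $S_i$ for a live $i\in J$.* The probability is at most $2j5^j\eta=o(1)$.

(c) *Both $x$ and $y$ lie in $S_i$ for some live $i$.* Let $\sigma_i$ be the density of $S_i$ in $Q$. By (5), $\sum_i\sigma_i\le L$. By Fact 10, the probability is at most

$$\sum_{i\text{ live}}\sigma_i^{1+\theta}\le(5^j\eta)^\theta L\le5^jL^2q^{-\theta}=O(q^{-\theta/3}).$$

For large $n$ these probabilities sum to less than $\delta$, so a suitable pair exists.

Avoiding (a) preserves the degree bound. Let $i$ be live. If $xy$ is an $i$-edge, then $i\in J$, and avoiding (b) places $xy$ at distance at least 5 from all older $i$-edges. A new path of length at most 4 between two older $i$-edges would pass through $xy$. Both $x$ and $y$ would then have been in $S_i$ already, which is event (c). So the invariant is preserved.

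After $m$ rounds, (5) gives $\sum_i|S_i|\le LN=q\eta N$, so some coordinate $i$ is live. We use it to 3-color $H$, regarding $w_i$ as an integer in $\{0,\dots,4\}$. For each $i$-edge $e$, choose an endpoint $u_e$, and let $z_e$ be the common $i$-th coordinate of the two endpoints. Define

$$\lambda(w)=\max\Big(\{0\}\cup\{z_e+1-\mathrm{dist}_H(w,u_e): e\text{ is an }i\text{-edge}\}\Big),$$

$$\varphi(w)=w_i-\mathbf 1[w_i<\lambda(w)]\pmod 3 .$$

The function $\lambda$ takes values in $\{0,\dots,5\}$, and changes by at most one along an edge. Consider an edge $ww'$ of $H$. Up to swapping its endpoints, there are three cases.

- It is an $i$-edge $e$, and $w=u_e$. The other $i$-edges are at distance at least 5, so $\lambda(w)=z_e+1$ and $\lambda(w')=z_e$. The two colors are $z_e-1$ and $z_e$.
- We have $w_i=z\le3$ and $w'_i=z+1$. The colors differ by $1-\mathbf 1[z+1<\lambda(w')]+\mathbf 1[z<\lambda(w)]\in\{0,1,2\}$. This is zero only if $\lambda(w')\ge z+2$ and $\lambda(w)\le z$, which is impossible.
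- We have $w_i=4$ and $w'_i=0$. Then $\varphi(w)\in\{0,1\}$ and $\varphi(w')\in\{0,2\}$. Both are zero only if $\lambda(w)=5$ and $\lambda(w')=0$, which is impossible.

Thus $H$ is 3-colorable, and $M(n,k,K)\ge m=\Omega(n(\log n)^{\theta/15})$.

*Second bound.* Now set $\eta=\delta/(8\cdot10^j)$ and $m=\lfloor2^{-j}\eta N\binom qr\rfloor$. For an $r$-element set $I\subseteq[q]$, an *$I$-edge* is an edge whose endpoints agree on all of $I$. Call $I$ *live* if there are at most $\eta N$ such edges.

The adversary avoids the event that $x$ or $y$ is an endpoint of an $I$-edge for a live $I\subseteq J$. Its probability is at most $2\cdot2^j\cdot2\eta5^j=\delta/2$. Consequently, the $I$-edges form a matching for as long as $I$ is live.

Each edge is an $I$-edge for at most $2^j$ sets $I$. After $m$ rounds, the average number of $I$-edges is therefore at most $\eta N$, and some $I$ is live. Let $\psi$ be a proper 3-coloring of the 5-cycle. Color each item $w$ by the tuple $(\psi(w_i))_{i\in I}$, together with one bit that distinguishes the two ends of each $I$-edge. The endpoints of any other edge differ by $\pm1$ in some coordinate of $I$, so their tuples differ. This is a proper coloring with at most $2\cdot3^r\le k$ colors. Hence $M(n,k,K)\ge m=\Omega(n(\log n)^r)$. ∎

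### A.4. Proof of Theorem 5

**Proof** The set $\mathcal U$ always contains the target. If $u_1,\dots,u_s$ are drawn independently and uniformly from $\mathcal U$, the expected number of light pairs that are similar under all of them is at most $n^2\varepsilon^s/2$. So Step 2 can be carried out, and $B$ consists of at most $n^2\varepsilon^s/2$ blocks.

Every map in $\mathcal U$ is constant on blocks, so being light is a property of pairs of blocks. For a uniform $u_0\in\mathcal U$, the expected number of light pairs of blocks inside $B$ that receive the same color is at most

$$\frac12\Big(\frac{n^2\varepsilon^s}{2}\Big)^2\varepsilon=\frac18 .$$

So Step 3 can be carried out too. The announced clustering has at most $k^s+k$ clusters, splits no block, and separates every light pair.

A mistake on a similar pair thus involves two different blocks, which merge in Step 5. Blocks never split, so there are at most $n-1$ such mistakes. A mistake on a dissimilar pair involves a pair that is not light, so Step 5 deletes at least an $\varepsilon$ fraction of $\mathcal U$. Since initially $|\mathcal U|=k^n$, there are at most $(n\ln k)/\varepsilon=n^{1+4/(2s+1)}\ln k$ such mistakes. Adding the two counts gives the bound. ∎
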